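\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumerate,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{res}[theorem]{Main result}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Hs}{\mathbb H}
\newcommand{\F}{\mathscr F}
\newcommand{\mo}{\mathscr P}
\newcommand{\Wh}{\mathscr W}
\newcommand{\Ex}{\mathscr E}
\newcommand{\No}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[The circular log-gas and Gaussian white noise]{Asymptotic equivalence for the circular log-gas and Gaussian white noise: the sharp smoothness threshold}
\author{Claude}
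\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We observe $n$ points on the circle whose joint density is the known weight $\prod_{i<j}|e^{\mathrm ix_i}-e^{\mathrm ix_j}|^\beta$ times an unknown one-particle factor, parametrized by the equilibrium density $f$ of the points. For $\beta=2$ these are the eigenvalues of a single random unitary matrix. Let $\beta>0$ be fixed and let $f$ range over a H\"older ball, of exponent $s$, of densities bounded away from zero. We prove that this experiment is asymptotically equivalent, in the sense of Le Cam, to the observation of the half-order integral of $f$ in Gaussian white noise of level $\sqrt{2/\beta}/n$ if and only if $s>\max(1/2,\,1-2/\beta)$. The threshold $1/2$ known for independent observations therefore persists exactly up to $\beta=4$. The proof uses a bound on the Le Cam distance by Stein's method and an exponential inequality for linear statistics of the circular $\beta$-ensemble that is valid at all frequencies.
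\end{abstract}
\maketitle

\section{Introduction}
A global asymptotic equivalence reduces all decision problems with bounded loss in one statistical model to the same problems in another, usually Gaussian, model. The notion is due to Le Cam \cite{lecam}; what we need of it is recalled in the Appendix.

For density estimation the basic result is that of Nussbaum \cite{N96}. An i.i.d.\ sample from a density on an interval, bounded away from zero and H\"older of exponent $s>1/2$, is equivalent to a white noise model. The exponent $1/2$ cannot be lowered \cite{BZ}. Mariucci \cite{M} considered densities that are the product of an unknown regular factor and a known weight, which may have zeros, jumps or poles. This raises the question of how far a known singular weight can alter the Gaussian approximation.

In \cite{M} the weight of the whole sample is a product, so the observations remain independent. Here we study a weight whose zeros lie where two observations meet. Let $\T=\R/2\pi\mathbb Z$, let $m$ be its uniform probability, fix $\beta>0$ and put
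$$g_n(x)=\prod_{1\le i<j\le n}|e^{\mathrm ix_i}-e^{\mathrm ix_j}|^\beta,\qquad x\in\T^n.$$
For a probability density $f$ with respect to $m$, define the probability
\begin{equation}\label{eq:model}
P_f(dx)\propto g_n(x)\prod_{j=1}^ne^{\theta_f(x_j)}m(dx_j),\qquad \theta_f(u)=-\beta n\int\ln|e^{\mathrm iu}-e^{\mathrm iv}|\,f(v)\,m(dv).
\end{equation}
This is the circular log-gas at inverse temperature $\beta$ in an unknown external field \cite{Fo}. The field $\theta_f$ balances the repulsion of $n$ points spread with density $f$, so that $f$ is the equilibrium density. The law $P_1$, corresponding to $f\equiv1$, is the circular $\beta$-ensemble. We observe \emph{one} configuration:
$$\mo_n^\beta=\big(\T^n,\mathscr B(\T^n),\{P_f:f\in\F\}\big).$$

Write $\hat f(k)=\int f(u)e^{-\mathrm iku}m(du)$. The Gaussian model $\Wh_n^\beta$ consists in observing, for $f\in\F$,
\begin{equation}\label{eq:wn}
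dY=(If)\,dm+\frac1n\sqrt{\frac2\beta}\,dW,\qquad If(u)=\sum_{k\ne0}|k|^{-1/2}\hat f(k)e^{\mathrm iku},
\end{equation}
where $W$ is a white noise on $L_2(m)$. Let $\Delta$ be the Le Cam distance.

\begin{res}
Fix $\beta>0$ and let $\F$ be a H\"older ball of exponent $s$ of densities bounded away from zero, as in Section \ref{sec:par}. Then
$$\lim_{n\to\infty}\Delta(\mo_n^\beta,\Wh_n^\beta)=0\quad\Longleftrightarrow\quad s>s_\beta:=\max\Big(\frac12,\ 1-\frac2\beta\Big).$$
\end{res}

The weight thus changes the noise level from $n^{-1/2}$ to $n^{-1}$ and replaces the drift $\sqrt f$ by a linear one. For $\beta>4$ it also raises the critical smoothness.

As in \cite{C02,M}, we approximate the parameter, pass to a finite-dimensional sufficient statistic and compare this statistic with a normal vector. The usual tools for these steps, namely Poissonization, sample splitting and the Hellinger distance between product measures, require independence and are not available. We use an interpolation between exponential families instead, together with estimates for the circular $\beta$-ensemble.

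Section \ref{sec:par} fixes the parameter space and the notation. Section \ref{sec:main} states the results and compares them with earlier work. The proofs are in Section \ref{sec:proofs}, and the Appendix collects the results that we quote.

\section{The parameter space}\label{sec:par}
Fix $s\in(0,1]$, $L>0$ and $\kappa\in(0,1)$. We denote by $\F_{(s,L,\kappa)}$ the set of functions $f$ on $\T$ with $\int f\,dm=1$ such that:
\begin{enumerate}[(H1)]
\item $f(u)\ge\kappa$ for all $u$;
\item $|f(u)-f(v)|\le L|u-v|^s$ for all $u,v$.
\end{enumerate}
These functions are uniformly bounded. H\"older balls of higher smoothness satisfying (H1) are contained in such a class with $s=1$.

Let $\Hs$ be the Hilbert space of real functions on $\T$, modulo constants, with norm
$$\|\phi\|^2=\frac2\beta\sum_{k\in\mathbb Z}|k|\,|\hat\phi(k)|^2$$
and inner product $\langle\cdot,\cdot\rangle$. Let $\Hs_K$ be the subspace of trigonometric polynomials of degree at most $K$ and $\Pi_K$ the projection onto it. The conjugate function operator
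$$J\phi(u)=\mathrm{p.v.}\int\phi(v)\cot\tfrac{u-v}2\,m(dv)$$
has Fourier multiplier $-\mathrm i\operatorname{sgn}k$. It is an isometry of $\Hs$ and $J^2=-\mathrm{Id}$. For a configuration $x$ we put
$$p_k=\sum_{j=1}^ne^{\mathrm ikx_j},\qquad X_f(\phi)=\sum_{j=1}^n\phi(x_j)-n\int\phi f\,dm,\qquad X=X_1.$$
From the expansion $-\ln|1-e^{\mathrm iu}|=\sum_{k\ne0}e^{\mathrm iku}/(2|k|)$ one gets
\begin{equation}\label{eq:theta}
\hat\theta_f(k)=\frac{\beta n}{2|k|}\hat f(k)\quad(k\neq0),\qquad\theta_f'=-\frac{\beta n}2Jf,\qquad X_f(\phi)=X(\phi)-\langle\theta_f,\phi\rangle.
\end{equation}
In this notation $dP_f/dP_1\propto e^{X(\theta_f)}$. Taking Fourier coefficients in \eqref{eq:wn} shows that $\Wh_n^\beta$ is the standard Gaussian shift on $\Hs$ with mean $\theta_f$.

\section{Main results and discussion}\label{sec:main}
\begin{theorem}\label{teo1}
Fix $\beta>0$, $s\in(0,1]$, $L>0$, $\kappa\in(0,1)$, and let $s_\beta=\max(1/2,1-2/\beta)$.
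\begin{enumerate}[(i)]
\item If $s>s_\beta$ and $\F\subset\F_{(s,L,\kappa)}$, then $\Delta(\mo_n^\beta,\Wh_n^\beta)\to0$.
\item If $s\le s_\beta$ and $\F=\F_{(s,L,\kappa)}$, then $\liminf_n\Delta(\mo_n^\beta,\Wh_n^\beta)>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Observe one $n\times n$ unitary matrix whose density with respect to Haar measure is proportional to $\exp\sum_j\theta_f(x_j)$, where $e^{\mathrm ix_j}$ are its eigenvalues, $\beta=2$ and $f\in\F_{(s,L,\kappa)}$. This experiment is asymptotically equivalent to $\Wh_n^2$ if and only if $s>1/2$.
\end{corollary}

Indeed, the eigenvalues are sufficient, and in random order they have law $P_f$ by Weyl's formula.

The exponent $1-2/\beta$ comes from the next result. We write $\|Z\|_{\exp}=\inf\{c>0:\E e^{|Z|/c}\le2\}$ and
$$r_n=n^{-1/2}\ln n\quad\text{if }\beta\le4,\qquad\qquad r_n=n^{-2/\beta}\quad\text{if }\beta>4.$$

\begin{theorem}\label{teo2}
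There are constants $c,C>0$, depending only on $\beta$, such that the following holds under $P_1$ for all $n\ge2$.
\begin{enumerate}[(a)]
\item For every real Lipschitz function $\phi$ on $\T$, $\|X(\phi)\|_{\exp}\le C\big(\|\phi\|+r_n\|\phi'\|_\infty\big)$.
\item $\E_1|p_n|\ge c\,n^{1-2/\beta}$.
\item For every integer $\ell\ge1$, $\sum_{k=1}^{\ell n}\E_1|p_k|^2\le C\ell n^2$.
\end{enumerate}
\end{theorem}

By (b), the order of $r_n$ in (a) is optimal when $\beta>4$.

\subsection{Existing literature and discussion}
We recall the closest results in the two fields concerned.
\begin{itemize}
\item \emph{Equivalence for independent observations.} Besides \cite{N96,BZ,C02,M}, sharp smoothness conditions are given in \cite{BCLZ}. The order of the Le Cam distance, including its dependence on small densities, is found in \cite{RS}. In the models \eqref{eq:model} all pairs of observations interact, and none of these results applies.

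\item \emph{Gaussian fluctuations of log-gases.} The central limit theorem for a smooth linear statistic goes back to Szeg\H o for $\beta=2$ and to Johansson \cite{J88,J98} in general. It describes finite-dimensional subexperiments in which $f$ varies by $O(1/n)$. Multivariate Wasserstein bounds are proved in \cite{W16,LLW}. For Haar unitary matrices, Johansson and Lambert \cite{JL} show that $(p_1,\dots,p_K)$ is close to a Gaussian vector in total variation for $K\ll n^{2/3}$, up to logarithmic factors. Theorem \ref{teo1} requires uniformity over rough external fields of size $n$. Moreover, frequencies up to $n^{2/(1+2s)}$ carry information, and this exponent tends to $1$ as $s\downarrow1/2$.

\item \emph{Le Cam theory for eigenvalues.} Limits of likelihood ratios have been obtained in spiked models with a finite-dimensional parameter, starting with \cite{OMH}. We know of no earlier global equivalence for a log-gas with a nonparametric potential.
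\end{itemize}

The transition at $\beta=4$ can be interpreted as follows. The gas resembles a lattice of $n$ points, and its pair correlation has long been predicted to contain an oscillating term that decays with exponent $4/\beta$; see \cite{Hal,Fo}. For $\beta>4$ this term is not integrable. A perturbation of $f$ at frequency $n$ then resonates with the lattice and is much more visible than it is in \eqref{eq:wn}. Theorem \ref{teo2} is the rigorous form of this picture that we use.

Several ingredients are borrowed. Changes of variables and integration by parts for log-gases are Johansson's method, and their use as Stein identities appears in \cite{W16,LLW}. Moments were compared with Gaussian ones through Jack polynomials in \cite{JM}, and exponential moments, for $\beta\le2$, in \cite{Go}. The symplectic action of diffeomorphisms on $\Hs$ is classical \cite{NS}. Our interpolation adapts to exponential families the transport along a heat flow of \cite{KM} and its estimation by Stein kernels in \cite{LNP}. The proof of Theorem \ref{teo2} starts from the representation of \cite{KN,KS}, whose martingale structure is also exploited in \cite{CN}.

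We do not give a rate of convergence, and we do not treat densities with zeros or gases on the real line. Part (ii) of Theorem \ref{teo1} concerns the model \eqref{eq:wn} and makes no claim about other Gaussian models.

\section{Proofs}\label{sec:proofs}
Theorem \ref{teo2} is proved in Section \ref{sec:teo2}, using only Lemma \ref{lem:jack} from the earlier subsections. Constants $c,C$ may depend on $\beta,s,L,\kappa$ but not on $n$ or $f$.

\subsection{Three lemmas}\label{sec:lemmas}
In this subsection and the next we assume $s_\beta<s<1$, which is no loss for part (i), and we take $n$ large. Fix $\delta>0$ so small that the even integer $K=2\lfloor n^{1-\delta}\rfloor$ satisfies
\begin{equation}\label{eq:K}
nK^{-1/2-s}\to0,\qquad r_n\,nK^{-s}\to0.
\end{equation}
Let $N=\lfloor n/\ln^2n\rfloor$. Let $\F^K$ be the set of trigonometric polynomials of degree at most $K$ that belong to $\F_{(s,3L,\kappa/2)}$.

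Let $\tilde p_k$, $k\ge1$, be independent circular complex Gaussian variables with $\E|\tilde p_k|^2=2k/\beta$. Then $G(\phi)=2\re\sum_{k\ge1}\hat\phi(k)\tilde p_k$ is an isonormal process on $\Hs$.

\begin{lemma}\label{lem:jack}
There are numbers $\tau_n\to1$ such that, for every entire function $\Psi$ on $\mathbb C^N$,
$$\E_1|\Psi(p_1,\dots,p_N)|^2\le\E|\Psi(\tau_n\tilde p_1,\dots,\tau_n\tilde p_N)|^2.$$
\end{lemma}
\begin{proof}
We use Fact \ref{fact:jack}, with $\alpha=2/\beta$. Let $\lambda$ have at most $n$ parts. Since $\lambda_i$ decreases and $1/(n-i+\alpha)$ increases with $i$, Chebyshev's sum inequality gives
$$\ln\mathcal K_\lambda\le\sum_{i=1}^n\frac{\lambda_i}{n-i+\alpha}\le\frac{|\lambda|}n\sum_{i=1}^n\frac1{n-i+\alpha}\le C|\lambda|\frac{\ln n}n.$$
So $\mathcal K_\lambda\le\rho^{2|\lambda|}$ with $\rho=e^{C\ln n/n}$. Expanding a polynomial $\Psi$ in Jack polynomials, which are homogeneous, we obtain $\E_1|\Psi(p)|^2\le\E|\Psi((\rho^k\tilde p_k)_k)|^2$. Distinct monomials in the $\tilde p_k$ are orthogonal, so the right side can only increase when each $\rho^k$ is replaced by $\tau_n=\rho^N$. Entire functions follow by truncating the Taylor series, because the $p_k$ are bounded.
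\end{proof}

We identify a smooth symmetric kernel $q(u,v)$, modulo functions of one variable, with a symmetric trace class operator $Q$ on $\Hs$, through $\phi\otimes\chi\leftrightarrow\langle\chi,\cdot\rangle\phi$. We write $X_f^{\otimes2}(q)$ or $X_f^{\otimes2}(Q)$ for the result of applying $X_f$ in both variables. Any operator splits as $Q=Q_++Q_-$, where $Q_\pm=\frac12(Q\mp JQJ)$ respectively commutes and anticommutes with $J$. For every $r<\infty$,
\begin{equation}\label{eq:mom}
\begin{aligned}
\|X(\Pi_N\phi)\|_{L_r(P_1)}&\le C_r\|\phi\|,\\
\|X^{\otimes2}(\Pi_NQ\Pi_N)\|_{L_r(P_1)}&\le C_r\big(\|Q_+\|_{\rm tr}+\|Q_-\|_{\rm HS}\big).
\end{aligned}
\end{equation}
To see this, note that
$$\zeta(\phi):=X(\Pi_N\phi)+\mathrm iX(\Pi_NJ\phi)=2\sum_{k=1}^N\hat\phi(k)p_k$$
is holomorphic in $p$. Lemma \ref{lem:jack}, applied to its powers, gives the first bound. The bound for $Q_+$ follows by diagonalization. The eigenvectors of $Q_-$ come in pairs $\phi_j,J\phi_j$ with eigenvalues $\pm\gamma_j$, so $Q_-$ contributes $\re\sum_j\gamma_j\zeta(\phi_j)^2$. Apply the lemma to the powers of this sum. Its Gaussian counterpart is a centered second order chaos, whose $L_r$ norm is at most $C_r(\sum\gamma_j^2)^{1/2}$.

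Call a family of functions on $\T$ or $\T^2$ \emph{tame} if its derivatives of each order $r$ are bounded by $C_rn^CK^r$, with $C$ independent of $r$. The Fourier coefficients of such a function at frequencies above $N$ have absolute sum $O(n^{-A})$ for every $A$. Since $|p_k|\le n$, inserting $\Pi_N$ in a tame linear or quadratic statistic changes it by $O(n^{-A})$, uniformly over configurations.

For smooth $\psi$ put
$$q_\psi(u,v)=(\psi(u)-\psi(v))\cot\tfrac{u-v}2,\qquad q_\psi(u,u)=2\psi'(u).$$
If $\psi(u)=z^k$ with $z=e^{\mathrm iu}$, $w=e^{\mathrm iv}$ and $k\ge1$, then $q_\psi=\mathrm i(z^k+w^k+2\sum_{0<l<k}z^lw^{k-l})$. Hence, for real $\psi$, the corresponding operator $Q_\psi$ anticommutes with $J$, and
\begin{equation}\label{eq:Qpsi}
\|Q_\psi\|_{\rm HS}^2\le C\sum_{k,l\ge1}kl\,|\hat\psi(k+l)|^2\le C\|\psi'\|^2.
\end{equation}

For $f\in\F^K$ let $T$ be the quantile map, that is, the inverse of the circle diffeomorphism $u\mapsto\int_0^uf(v)dv$. It sends $m$ to $f\,m$. We let it act on configurations coordinatewise.

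\begin{lemma}\label{lem:transfer}
There is $r<\infty$ such that, for all $f\in\F^K$ and all measurable $Z$ on $\T^n$,
\begin{equation}\label{eq:transfer}
\E_f|Z|\le C\|Z\circ T\|_{L_r(P_1)}.
\end{equation}
Also $\|\phi\circ T\|\le C\|\phi\|$ for $\phi\in\Hs$. For tame $\phi$ and $\psi$,
\begin{equation}\label{eq:momf}
\|X_f(\phi)\|_{L_2(P_f)}\le C\|\phi\|+O(n^{-1}),\qquad\E_f|X_f^{\otimes2}(q_\psi)|\le C\|\psi'\|+O(n^{-1}).
\end{equation}
\end{lemma}
\begin{proof}
Put
$$w(u,v)=\ln\Big|\frac{e^{\mathrm iT(u)}-e^{\mathrm iT(v)}}{e^{\mathrm iu}-e^{\mathrm iv}}\Big|,\qquad\chi=\Big(1-\frac\beta2\Big)\ln T'.$$
Then $w(u,u)=\ln T'(u)$ and $\beta n\int w(u,v)m(dv)=-\theta_f(T(u))$. Changing variables in \eqref{eq:model}, we find that the law of $T^{-1}x$ under $P_f$ has density $e^S/\E_1e^S$ with respect to $P_1$, where
$$S=\tfrac12X^{\otimes2}(\beta w)+X(\chi).$$
Bernstein's inequality gives $\|f^{(r)}\|_\infty\le CK^r$, hence $\|T^{(r+1)}\|_\infty\le C_rK^r$. Thus $\chi$ is tame and composition with $T$ preserves tameness. The kernel $w$ is also tame, as one sees near the diagonal by writing $T(u)-T(v)=(u-v)\int_0^1T'(v+t(u-v))dt$.

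\emph{The operator of $\beta w$.} Let $U\phi=\phi\circ T$ and $M=UU^*$. The dual inner product of two smooth measures $\sigma,\sigma'$ of total mass zero is $-\beta\iint\ln|e^{\mathrm iu}-e^{\mathrm iv}|\,d\sigma\,d\sigma'$, and $U^*$ acts on such measures as the push-forward by $T$. So $\beta w$ corresponds to $\mathrm{Id}-M$.

The function $T'$ is bounded above and below and is $s$-H\"older, uniformly in $f$. Therefore $\|\chi\|\le C$ and
$$|\partial_uw|=\tfrac12\big|T'(u)\cot\tfrac{T(u)-T(v)}2-\cot\tfrac{u-v}2\big|\le C|u-v|^{s-1}.$$
Using $2|kl|\le k^2+l^2$ and $s>1/2$, we get
$$\|\mathrm{Id}-M\|_{\rm HS}^2\le C\sum_{k,l}|kl|\,|\hat w(k,l)|^2\le C\iint|\partial_uw|^2dm\,dm\le C.$$
In particular $U$ has bounded norm.

The form $\langle J\phi,\tilde\phi\rangle$ is a multiple of $\int\phi\,\tilde\phi'dm$, which is invariant under $U$. Hence $U^*JU=J$, which implies $UJU^*=J$ and $MJM=J$. It follows that the eigenvectors of $M$ with eigenvalue different from $1$ can be arranged in orthonormal pairs $\phi_j,J\phi_j$, with eigenvalues $1/\lambda_j$ and $\lambda_j>1$. Moreover $\sum_j(\lambda_j-1)^2\le C$. The numbers $\gamma_j=1-1/\lambda_j$ thus satisfy $\gamma_j\le1-c$ and $\sum\gamma_j^2\le C$.

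\emph{Integrability of the density.} Write $\zeta_j=\zeta(\phi_j)$. Up to a uniform $o(1)$, $S$ equals
$$S_N=\frac12\sum_j\big[\gamma_j(\re\zeta_j)^2+(1-\lambda_j)(\im\zeta_j)^2\big]+\re\zeta(\chi).$$
Since $1-\lambda_j\le-\gamma_j$, we have $S_N\le\re\big(\frac12\sum\gamma_j\zeta_j^2+\zeta(\chi)\big)$. Choose $p>1$ such that $p\tau_n^2\gamma_j\le1-c/2$ for large $n$. Lemma \ref{lem:jack} gives
$$\E_1e^{pS_N}\le\E\exp\Big(\frac{p\tau_n^2}2\sum_j\gamma_j\big[G(\phi_j)^2-G(J\phi_j)^2\big]+p\tau_nG(\chi)\Big).$$
Here we removed $\Pi_N$ on the right by Jensen's inequality, the exponent with $\Pi_N$ being the conditional expectation of the displayed one given $\tilde p_1,\dots,\tilde p_N$. The right side is at most $e^{C\|\chi\|^2}\prod_j(1-p^2\tau_n^4\gamma_j^2)^{-1/2}\le C$.

Rotation invariance gives $\E_1\zeta(\chi)=0$ and $\E_1\zeta_j^2=0$. So $\E_1(\re\zeta_j)^2=\E_1(\im\zeta_j)^2\le C$, and
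$$\E_1S_N\ge-C\sum_j(\lambda_j+\lambda_j^{-1}-2)\ge-C.$$
Thus $\E_1e^S\ge c$, the density is bounded in $L_p(P_1)$, and H\"older's inequality proves \eqref{eq:transfer}.

\emph{Moments.} We have $X_f(\phi)\circ T=X(U\phi)$ and $X_f^{\otimes2}(q_\psi)\circ T=X^{\otimes2}(UQ_\psi U^*)$. The identity $UJ-JU=J(M^{-1}-\mathrm{Id})U$ shows that $\|U_-\|_{\rm HS}\le C$. Consequently
$$(UQ_\psi U^*)_+=U_+Q_\psi U_-^*+U_-Q_\psi U_+^*$$
has trace norm at most $C\|Q_\psi\|_{\rm HS}$. The same quantity bounds the Hilbert--Schmidt norm of $(UQ_\psi U^*)_-$. Now \eqref{eq:momf} follows from \eqref{eq:transfer}, \eqref{eq:mom}, \eqref{eq:Qpsi} and tameness.
\end{proof}

Let $e_1,\dots,e_{2K}$ be the orthonormal basis of $\Hs_K$ formed by multiples of $\cos ku$ and $\sin ku$, and let $k_l$ be the frequency of $e_l$. Put
$$\mathbf X=\sum_lX(e_l)e_l\in\Hs_K,\qquad\mu_f=\Big(\frac\beta2-1\Big)\ln f\in\Hs.$$

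\begin{lemma}\label{lem:stein}
Let $f\in\F^K$, $\phi\in\Hs_K$ and $\psi=-2J\phi/(\beta nf)$. For every $C^1$ function $\Phi$ on $\Hs_K$,
$$\E_f\big[\langle\phi,\mathbf X-\theta_f-\mu_f\rangle\Phi(\mathbf X)\big]=\E_f\Big[\sum_l\big(\langle\phi,e_l\rangle+X_f(\psi e_l')\big)\partial_l\Phi(\mathbf X)+R_\psi\Phi(\mathbf X)\Big],$$
where $R_\psi=\frac\beta4X_f^{\otimes2}(q_\psi)+(1-\frac\beta2)X_f(\psi')$.
\end{lemma}
\begin{proof}
The density of $P_f$ has an integrable gradient because $\beta>0$. Integration by parts along the vector field $(\psi(x_j))_j$ gives $\E_f[\sum_{j,l}\psi(x_j)e_l'(x_j)\partial_l\Phi+D\Phi]=0$, with
$$D=\Big(1-\frac\beta2\Big)\sum_j\psi'(x_j)+\frac\beta4\sum_{i,j}q_\psi(x_i,x_j)+\sum_j\psi(x_j)\theta_f'(x_j).$$
Substitute $\sum_j\delta_{x_j}=nf\,m+X_f$. Use \eqref{eq:theta}, the antisymmetry of $J$ and the identity $\int q_\psi(\cdot,v)f(v)m(dv)=\psi Jf-J(\psi f)$. The terms containing $\psi Jf$ cancel, leaving
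$$D=R_\psi-\frac{\beta n}2X_f\big(J(\psi f)\big)+\Big(1-\frac\beta2\Big)n\int\psi'f\,dm.$$
Our choice of $\psi$ gives $\frac{\beta n}2J(\psi f)=\phi$, and $n\int\psi\chi'f\,dm=\langle\phi,\chi\rangle$ for every smooth $\chi$. Taking $\chi=\ln f$ shows that the last term of $D$ is $\langle\phi,\mu_f\rangle$. Taking $\chi=e_l$ gives $\sum_j\psi(x_j)e_l'(x_j)=\langle\phi,e_l\rangle+X_f(\psi e_l')$.
\end{proof}

\subsection{Proof of Theorem \ref{teo1}(i)}
The proof has four steps. All estimates are uniform over $f\in\F_{(s,L,\kappa)}$.

\emph{Step 1: removal of the high frequencies.} Let $f^K$ be the de la Vall\'ee Poussin mean of $f$ of degree at most $K$. Its kernel has $L_1$ norm at most $3$ and it preserves the frequencies up to $K/2$. By Jackson's theorem $\|f-f^K\|_\infty\le CK^{-s}$, so $f^K\in\F^K$. By Privalov's theorem $Jf$ is $s$-H\"older, so also $\|J(f-f^K)\|_\infty\le CK^{-s}$; see \cite[Ch.~III]{Z}. In view of \eqref{eq:theta}, the function $\phi=\theta_f-\theta_{f^K}$ satisfies
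\begin{equation}\label{eq:tail}
\|\phi\|\le CnK^{-1/2-s},\qquad\|\phi'\|_\infty\le CnK^{-s}.
\end{equation}
Let $T$ be the quantile map of $f^K$. Theorem \ref{teo2}(a), Lemma \ref{lem:transfer} and \eqref{eq:K} give $\|X(\phi\circ T)\|_{\exp}\to0$ under $P_1$. By \eqref{eq:transfer},
$$\E_{f^K}\big|e^{X_{f^K}(\phi)}-1\big|\le C\big\|e^{X(\phi\circ T)}-1\big\|_{L_r(P_1)}\to0.$$
As $dP_f/dP_{f^K}\propto e^{X_{f^K}(\phi)}$, it follows that $\|P_f-P_{f^K}\|_{TV}\to0$.

From now on $\theta=\theta_{f^K}$. The statistic $\mathbf X$ is sufficient for the family $\{P_{f^K}\}$. If $\Ex_0$ denotes the experiment formed by its laws, then $\Delta(\mo_n^\beta,\Ex_0)\to0$.

\emph{Step 2: a path of exponential families.} Let $a_t$ be the heat semigroup, with multiplier $e^{-tk^2}$, and let $b_t=(1-a_t^2)^{1/2}$. Take $x\sim P_1$ and an independent standard normal vector $\mathbf G$ in $\Hs_K$. Put
$$Y_t=a_t\mathbf X+b_t\mathbf G,\qquad\dot Y_t=\dot a_t\mathbf X+\dot b_t\mathbf G.$$
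Let $\mathbb Q_{t,f}$ be obtained by multiplying the law of $(x,\mathbf G)$ by $e^{\langle\theta,Y_t\rangle}$ and normalizing. Under $\mathbb Q_{t,f}$, the variables $x$ and $\mathbf G$ are still independent, and
\begin{equation}\label{eq:tilt}
x\sim P_{f_t}\ \text{ with }f_t=a_tf^K\in\F^K,\qquad\bar{\mathbf G}:=\mathbf G-b_t\theta\sim\No(0,\mathrm{Id}).
\end{equation}
Let $\Ex_t$ be the experiment formed by the laws of $Y_t$ under $\mathbb Q_{t,f}$. We claim that, for $t_0>0$,
\begin{equation}\label{eq:path}
\Delta(\Ex_0,\Ex_{t_0})\le\sup_f\int_0^{t_0}d_f(t)\,dt,\qquad d_f(t)=\inf_{c\in\R}\E_{t,f}\big|\E_{t,f}[\langle\theta,\dot Y_t\rangle\mid Y_t]-c\big|.
\end{equation}

Let $\nu_t$ be the untilted law of $Y_t$ and $v_t(y)=\E[\dot Y_t\mid Y_t=y]$. The tilt is a function of $Y_t$, so $v_t$ is also the conditional expectation under each $\mathbb Q_{t,f}$. Fix $t_1\in(0,t_0)$. Since $\mathbf X$ is bounded, $v$ is smooth on $[t_1,t_0]\times\Hs_K$ and grows at most linearly in $y$. It satisfies $\partial_t\nu_t+\operatorname{div}(v_t\nu_t)=0$. Its flow $\Gamma_t$, started at time $t_1$, therefore consists of diffeomorphisms that send $\nu_{t_1}$ to $\nu_t$. They do not depend on $f$.

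Under $\mathbb Q_{t,f}$, the variable $\Gamma_t^{-1}(Y_t)$ has density $\Lambda_t\propto e^{\langle\theta,\Gamma_t\rangle}$ with respect to $\nu_{t_1}$. We have $\partial_t\Lambda_t=(\langle\theta,v_t\circ\Gamma_t\rangle-c_t)\Lambda_t$, where $c_t$ is the mean of $\langle\theta,v_t(Y_t)\rangle$ under $\mathbb Q_{t,f}$. Hence $\frac12\int|\partial_t\Lambda_t|d\nu_{t_1}\le d_f(t)$, and the right side of \eqref{eq:path} bounds $\Delta(\Ex_{t_1},\Ex_{t_0})$.

By sufficiency, $\Ex_t$ is equivalent to $\{\mathbb Q_{t,f}\}$. For fixed $n$ the vectors $\theta$ are bounded, so $\sup_f\|\mathbb Q_{t_1,f}-\mathbb Q_{0,f}\|_{TV}\to0$ as $t_1\to0$. This proves \eqref{eq:path}.

\emph{Step 3: the length of the path.} Let $0<t\le1$ and $\bar{\mathbf X}=\mathbf X-\theta_{f_t}-\Pi_K\mu_{f_t}$. Up to an additive constant, $\langle\theta,\dot Y_t\rangle$ equals
$$Z=\langle\dot a_t\theta,\bar{\mathbf X}\rangle+\langle\dot b_t\theta,\bar{\mathbf G}\rangle.$$
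We apply Lemma \ref{lem:stein} under $P_{f_t}$ with $\phi=\dot a_t\theta=\theta_{f_t}''=-\frac{\beta n}2Jf_t'$. The corresponding vector field is
$$\psi=-f_t'/f_t.$$
Let $\Psi$ be smooth and compactly supported on $\Hs_K$, with $|\Psi|\le1$, and put $\mathbf S=\sum_lX_{f_t}(\psi e_l')e_l$. The lemma and Gaussian integration by parts give
\begin{align*}
\E_{t,f}[Z\Psi(Y_t)]&=\E_{t,f}\big[\langle(a_t\dot a_t+b_t\dot b_t)\theta+a_t\mathbf S,\nabla\Psi(Y_t)\rangle+R_\psi\Psi(Y_t)\big]\\
&=\E_{t,f}\big[\big(\langle b_t^{-1}a_t\mathbf S,\bar{\mathbf G}\rangle+R_\psi\big)\Psi(Y_t)\big].
\end{align*}
In the second line we used $a_t\dot a_t+b_t\dot b_t=0$ and integrated by parts in $\bar{\mathbf G}$ again. Taking the supremum over $\Psi$,
$$d_f(t)\le\Big(\sum_l\frac{\E_{f_t}X_{f_t}(\psi e_l')^2}{e^{2tk_l^2}-1}\Big)^{1/2}+\E_{f_t}|R_\psi|.$$

Put $\lambda=t^{-1/2}$. Since $f^K$ is $s$-H\"older, $\|f_t^{(r)}\|_\infty\le C_r\lambda^{r-s}$ for $r\ge1$. Hence $\|\psi^{(r)}\|_\infty\le C_r\lambda^{r+1-s}$ for $r\ge0$. The inequality $\|\chi\|^2\le C\|\chi\|_\infty\|\chi'\|_\infty$ yields
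$$\|\psi'\|^2\le C\lambda^{5-2s},\qquad\|\psi e_l'\|^2\le C\lambda^{2-2s}k_l(k_l+\lambda).$$
These functions are tame, uniformly in $t$, because $f_t\in\F^K$. Furthermore
$$\sum_{k\ge1}\frac{k(k+\lambda)}{e^{2k^2/\lambda^2}-1}\le C\lambda^3\ln(2\lambda),\qquad\sum_{k\ge1}\frac1{e^{2k^2/\lambda^2}-1}\le C\lambda^2.$$
By \eqref{eq:momf}, $d_f(t)\le C\lambda^{5/2-s}\sqrt{\ln(2\lambda)}$. Therefore, for $t_0\le1$ and all large $n$,
\begin{equation}\label{eq:length}
\Delta(\Ex_0,\Ex_{t_0})\le C\int_0^{t_0}t^{-1+(2s-1)/4}\sqrt{\ln(2/t)}\,dt.
\end{equation}
As $s>1/2$, this bound tends to $0$ with $t_0$. It does not depend on $n$.

\emph{Step 4: the end of the path.} It remains to show that $\Delta(\Ex_{t_0},\Wh_n^\beta)\to0$ for fixed $t_0$. Write $a,b$ for $a_{t_0},b_{t_0}$. Constants may now depend on $t_0$. By \eqref{eq:tilt},
$$Y_{t_0}=\theta+\Pi_Ka\mu_{f_{t_0}}+a\bar{\mathbf X}+b\bar{\mathbf G}.$$
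All derivatives of $f_{t_0}$ are bounded uniformly in $n$. Fix a trigonometric polynomial $\phi$ and let $\varphi$ be the characteristic function of $\langle\phi,\bar{\mathbf X}\rangle$. Lemma \ref{lem:stein} and \eqref{eq:momf} give
$$\varphi'(u)=-u\|\phi\|^2\varphi(u)+O\big((1+|u|)/n\big).$$
So, along any sequence of parameters, each finite set of coordinates of $\bar{\mathbf X}$ converges in law to a standard normal vector.

All coordinates of $\bar{\mathbf X}$ have bounded second moments, by \eqref{eq:momf}, and $b^{-1}a$ is a Hilbert--Schmidt operator on $\Hs$. Hence $\bar{\mathbf X}$ can be coupled with a standard normal vector $\mathbf G'$ so that $\|b^{-1}a(\bar{\mathbf X}-\mathbf G')\|\to0$ in probability. By Fact \ref{fact:gauss}, applied conditionally on this pair, the law of $a\bar{\mathbf X}+b\bar{\mathbf G}$ is within $o(1)$ of $\No(0,\mathrm{Id})$ in total variation.

Put $\bar\mu(f)=a\mu_{af}$. On densities bounded below by $\kappa/2$, this map is Lipschitz from $L_2(m)$ to $\Hs$, and its values are uniformly smooth. Together with \eqref{eq:tail}, this gives
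$$\|\theta+\Pi_Ka\mu_{f_{t_0}}-\theta_f-\bar\mu(f)\|\to0.$$
Thus $\Ex_{t_0}$ is asymptotically equivalent to the Gaussian shift on $\Hs$ with mean $\theta_f+\bar\mu(f)$.

Finally we remove $\bar\mu(f)$. Let $\tilde f_n$ be the projection estimator of $f$ on the first $\lfloor\sqrt n\rfloor$ frequencies. It is uniformly consistent in $L_2(m)$ in both Gaussian shifts. Given $\varepsilon>0$, take a finite $\varepsilon$-net $(f^{(i)})$ of $\F_{(s,L,\kappa)}$ in $L_2(m)$, and probability weights
$$\pi_i(h)\propto\big(2\varepsilon-\|h-f^{(i)}\|_{L_2}\big)_+,$$
defined arbitrarily when all these numbers vanish. Then $\pi_i(\tilde f_n)-\pi_i(f)\to0$ in probability, uniformly in $f$.

Consider the kernel that draws $i$ with probability $\pi_i(\tilde f_n)$ and subtracts $\bar\mu(f^{(i)})$ from the observation. Replacing $\pi_i(\tilde f_n)$ by $\pi_i(f)$ changes the law of its output by $o(1)$. After this replacement the output is a mixture of Gaussian shifts whose means are within $C\varepsilon$ of $\theta_f$. Adding $\bar\mu(f^{(i)})$ gives a kernel in the opposite direction. Both deficiencies are thus at most $C\varepsilon+o(1)$.

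Letting $n\to\infty$, then $\varepsilon\to0$, and then $t_0\to0$ in \eqref{eq:length} completes the proof.\qed

\subsection{Proof of Theorem \ref{teo1}(ii)}
Suppose that $\Delta(\mo_n^\beta,\Wh_n^\beta)\to0$ along a subsequence, to which we restrict ourselves. We use two-point subexperiments $\{1,f_n\}$, whose log-likelihood ratio is $X(\theta_{f_n})$ minus a constant. Let $c_0=\min(1-\kappa,L/2)$. Then $1+c_0k^{-s'}\cos ku$ belongs to $\F$ for all $k\ge1$ and $s'\ge s$.

\emph{The case $s\le1/2$.} Fix an integer $\ell$. By Theorem \ref{teo2}(c), there is $k=k_n\in(\ell n,2\ell n]$ with $\E_1|p_k|^2\le Cn$, where $C$ does not depend on $\ell$. Take $f_n=1+c_0k^{-1/2}\cos ku$. Then $\theta_{f_n}=\frac12\beta c_0nk^{-3/2}\cos ku$, so
$$\|\theta_{f_n}\|^2=\frac{\beta c_0^2n^2}{4k^2}\ge c\ell^{-2},\qquad\operatorname{Var}_1X(\theta_{f_n})\le C\ell^{-3}.$$
Pass to a further subsequence along which $\|\theta_{f_n}\|\to\tau$. By Fact \ref{fact:binary}, the log-likelihood ratio converges in law to a normal variable of variance $\tau^2$. The variance is lower semicontinuous under convergence in law. Hence $c\ell^{-2}\le C\ell^{-3}$, which is false for large $\ell$.

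\emph{The case $\beta>4$ and $s\le s_\beta$.} Take $f_n=1+c_0n^{-s_\beta}\cos nu$. Now
$$\|\theta_{f_n}\|^2\le Cn^{1-2s_\beta}\to0,\qquad X(\theta_{f_n})=\tfrac12\beta c_0n^{-s_\beta}\re p_n.$$
By Fact \ref{fact:binary} with $\tau=0$, the variable $n^{-s_\beta}\re p_n$ minus a constant tends to $0$ in $P_1$-probability. The law of $p_n$ is rotation invariant, so $n^{-s_\beta}p_n\to0$ in probability. This sequence is bounded in $L_2$ by Theorem \ref{teo2}(a). Hence $n^{-s_\beta}\E_1|p_n|\to0$, contradicting Theorem \ref{teo2}(b).\qed

\subsection{Proof of Theorem \ref{teo2}}\label{sec:teo2}
We use the variables $\alpha_k,\eta$ and the Blaschke products $B_k$ of Fact \ref{fact:kn}. Let $\E^k$ denote expectation given $\eta,\alpha_1,\dots,\alpha_{k-1}$. The variables $k|\alpha_k|^2$ have uniformly exponential tails, and $\E|\alpha_k|^2=2/(\beta k+2)$. Put
$$\Upsilon(z)=-2\im\ln(1-z)=2\im\sum_{j\ge1}\frac{z^j}j,\qquad|z|<1.$$
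We write $B_k$ also for $B_k(e^{\mathrm iu})$. Then $B_k=e^{\mathrm i\Theta_k}$, where $\Theta_k$ is increasing and
$$\Theta_1(u)=u,\qquad\Theta_{k+1}(u)=\Theta_k(u)+u+\Upsilon(\alpha_kB_k).$$
For fixed $u$, the conditional law of $\Upsilon(\alpha_kB_k)$ is that of $\Upsilon(\alpha_k)$. It is centered, its third absolute moment is $O(k^{-3/2})$, and its variance is
$$v_k=2\sum_{j\ge1}j^{-2}\E|\alpha_k|^{2j}=\frac4{\beta k}+O(k^{-2}).$$

Let $h$ be the $2\pi$-periodic sawtooth $h(y)=-2\sum_{j\ge1}j^{-1}\sin(j(y-\eta))$. The points have counting function $\lfloor(\Theta_n-\eta)/2\pi\rfloor$. Integration by parts therefore gives
\begin{equation}\label{eq:split}
X(\phi)=A_n+Z,\qquad A_n=-\int\phi'(u)(\Theta_n(u)-nu)\,m(du),\qquad Z=\int\phi'\,h(\Theta_n)\,dm.
\end{equation}

\begin{proof}[Proof of (a)]
\emph{The term $A_n$.} The sequence $(A_k)$ is a martingale. Also, $A_k$ is the average over $\eta$ of the statistic $X(\phi)$ of the ensemble with $k$ points. If $\phi$ is a trigonometric polynomial, Jensen's inequality and Lemma \ref{lem:jack}, for $k$ points, give
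$$\E e^{A_n}\le\liminf_{k\to\infty}\E e^{A_k}\le e^{\|\phi\|^2/2}.$$
This extends to Lipschitz $\phi$ by approximating $\phi'$ in $L_2(m)$. Applying it to multiples of $\phi$, we obtain $\|A_n\|_{\exp}\le C\|\phi\|$. It remains to prove that $\|Z\|_{\exp}\le Cr_n$ when $\|\phi'\|_\infty\le1$.

\emph{A deterministic inequality.} Let $e^{\mathrm iy(u)}$ be the boundary value of a finite Blaschke product divisible by $z^\ell$, $\ell\ge1$. If $H\ge0$ is integrable on $\T$ and $|F|\le H\circ y$, then
\begin{equation}\label{eq:window}
\int|F|\,dm\le\|H\|_1,\qquad\Big(\sum_{j=1}^\ell|\hat F(j)|^2\Big)^{1/2}\le\|H\|_1,
\end{equation}
where $\|\cdot\|_1$ is the norm of $L_1(m)$. Indeed, let $\pi$ be a trigonometric polynomial with frequencies in $\{1,\dots,\ell\}$ and $\int|\pi|^2dm=1$. The frequencies of $|\pi|^2$ lie in $(-\ell,\ell)$, so $\int|\pi|^2e^{\mathrm ijy}dm=0$ for $j\ne0$. Thus $y$ sends both $m$ and $|\pi|^2m$ to $m$. This gives the first bound. The Cauchy--Schwarz inequality gives $\int|\pi|\,H\circ y\,dm\le\|H\|_1$, and the second bound follows by duality.

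Put $y_k(u)=\Theta_k(u)+(n-k)u$, so that $y_1=nu$, $y_n=\Theta_n$ and $y_{k+1}=y_k+\Upsilon(\alpha_kB_k)$. For $k<n$ and $t\in[0,1]$, the function
$$y_{k,t}=y_k+\Upsilon(t\alpha_kB_k)$$
is the phase of $z^{n-k}(B_k-t\bar\alpha_k)/(1-t\alpha_kB_k)$. So \eqref{eq:window} applies to it with $\ell=n-k$. If $|\alpha_k|\le1/2$, then $|\partial_t^jy_{k,t}|\le C|\alpha_k|^j$ for $j=1,2$.

\emph{Smoothing the sawtooth.} For $1\le k\le n$, let $h_k$ be the convolution of $h$ with $\No(0,t_k)$, where $t_k=1/n+\sum_{j=k}^{n-1}v_j$. Put
$$\epsilon_k=\frac1{\sqrt k}\Big(\frac kn\Big)^{2/\beta},\qquad\sigma_k^2=\frac{n-k+1}n,\qquad\omega_k^2=\frac1{k\sigma_k^2}\le1.$$
Each of these sequences changes by a bounded factor from one index to the next. Since $\omega_k^2\le1/k+1/(n-k+1)$, direct summation gives
\begin{equation}\label{eq:sums}
\max_k\epsilon_k+\sum_k\epsilon_k\omega_k^2+\Big(\sum_k\epsilon_k^2\omega_k^2\Big)^{1/2}\le Cr_n.
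\end{equation}
The function $1-h_k'$ is a wrapped normal density. Hence, for $r\ge1$, $\|h_k^{(r)}\|_1$ is at most $C_rt_k^{(1-r)/2}$ if $t_k\le1$, and at most $C_re^{-t_k/2}$ otherwise. As $t_k\ge c\sigma_k^2$ and $e^{-t_k/2}\asymp(k/n)^{2/\beta}$, we get
\begin{equation}\label{eq:h}
\|h_k\|_1\le C\sqrt k\,\epsilon_k,\qquad\|h_k^{(r)}\|_1\le C\sqrt k\,\epsilon_k\,\sigma_k^{1-r},\quad r=1,2,3.
\end{equation}

Let $Z_k=\int\phi'h_k(y_k)dm$. By \eqref{eq:window}, $|Z_1|\le C\epsilon_1$ and $|Z-Z_n|\le\|h-h_n\|_1\le Cn^{-1/2}$. For $k<n$ write
$$Z_{k+1}-Z_k=D_k+E_k,\qquad D_k=2\im\Big(\alpha_k\int\phi'\,h_{k+1}'(y_k)B_k\,dm\Big).$$

\emph{The remainders $E_k$.} We claim that
\begin{equation}\label{eq:E}
|E_k|\le C\epsilon_k\omega_k(1+k|\alpha_k|^2),\qquad|\E^kE_k|\le C\epsilon_k\omega_k^2.
\end{equation}
If $|\alpha_k|\le1/2$, apply Taylor's formula with integral remainder to $t\mapsto h_{k+1}(y_{k,t})$. With \eqref{eq:window}, it gives
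$$|E_k|\le C|\alpha_k|^2\big(\|h_{k+1}'\|_1+\|h_{k+1}''\|_1\big)+\|h_{k+1}-h_k\|_1,$$
and the last term is at most $v_k\|h_{k+1}''\|_1$. If $|\alpha_k|>1/2$, bound $Z_k$, $Z_{k+1}$ and $D_k$ separately by $C\sqrt k\,\epsilon_k$. In both cases the first claim follows from \eqref{eq:h}.

Next, $\E^kD_k=0$, and $\Upsilon(\alpha_k)$ has the same first two moments as $\No(0,v_k)$. So
$$|\E^kE_k|\le\big\|\E h_{k+1}(\cdot+\Upsilon(\alpha_k))-h_k\big\|_1\le Ck^{-3/2}\|h_{k+1}'''\|_1,$$
which is the second claim. Fact \ref{fact:mart}, \eqref{eq:E} and \eqref{eq:sums} give $\|\sum E_k\|_{\exp}\le Cr_n$.

\emph{The linear terms $D_k$.} Put $H_k(y)=k^{-1/2}h_{k+1}'(y)e^{\mathrm iy}$ and $F_k=\phi'H_k(y_k)$. Since $B_k=e^{\mathrm iy_k}e^{-\mathrm i(n-k)u}$, we have
$$D_k=2\im\big(\sqrt k\,\alpha_k\,c_k\big),\qquad c_k=\hat F_k(n-k).$$
We treat $\mathbf c=(c_k)_{k<n}\in\mathbb C^{n-1}$ itself as a sum of adapted increments:
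$$\mathbf c=\big(\hat F_1(n-k)\big)_k+\sum_{j=1}^{n-2}\mathbf d_j,\qquad\mathbf d_j=\Big(\mathbf 1_{k>j}\,\big(\hat F_{j+1}-\hat F_j\big)(n-k)\Big)_k.$$
The vector $\mathbf d_j$ involves only the frequencies $1,\dots,n-j-1$, so the second bound in \eqref{eq:window} applies to it. From \eqref{eq:h},
$$\|H_j^{(r)}\|_1\le C\epsilon_j\sigma_j^{-r}\quad(r=0,1,2),\qquad\|H_{j+1}-H_j\|_1\le C\epsilon_j\omega_j^2.$$
In particular the first term of $\mathbf c$ has Euclidean norm at most $C\epsilon_1$. If $|\alpha_j|\le1/2$, then
$$|F_{j+1}-F_j|\le C|\alpha_j|\int_0^1|H_{j+1}'(y_{j,t})|\,dt+|H_{j+1}-H_j|(y_j).$$
Otherwise we use $|F_{j+1}-F_j|\le|H_{j+1}(y_{j,1})|+|H_j(y_j)|$. The duality argument for \eqref{eq:window} applies to sums and integrals of such majorants, and gives
$$|\mathbf d_j|\le C\epsilon_j\omega_j\big(1+\sqrt j\,|\alpha_j|\big).$$
In the same way, since $\Upsilon(\alpha_j)$ is centered,
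$$|\E^j\mathbf d_j|\le\big\|\E H_{j+1}(\cdot+\Upsilon(\alpha_j))-H_j\big\|_1\le v_j\|H_{j+1}''\|_1+\|H_{j+1}-H_j\|_1\le C\epsilon_j\omega_j^2.$$
By Fact \ref{fact:mart} and \eqref{eq:sums}, $\E\exp\big(|\mathbf c|^2/(Cr_n)^2\big)\le2$.

The variable $\sqrt k\,\alpha_k$ is centered and sub-Gaussian, so $\E^ke^{\lambda D_k}\le e^{C\lambda^2|c_k|^2}$ for real $\lambda$. The corresponding exponential supermartingale and the Cauchy--Schwarz inequality give
$$\E e^{\lambda\sum D_k}\le\big(\E e^{4C\lambda^2|\mathbf c|^2}\big)^{1/2}.$$
Hence $\|\sum D_k\|_{\exp}\le Cr_n$, and (a) is proved.
\end{proof}

\begin{proof}[Proof of (b)]
Use \eqref{eq:split} with $\phi(u)=e^{\mathrm inu}$. The term $A_n$ does not depend on $\eta$, and the average of $h(y)e^{-\mathrm i\eta}$ over $\eta$ is $-\mathrm ie^{-\mathrm iy}$. Moreover $\E e^{-\mathrm i\Upsilon(\alpha_k)}=\E\frac{1-\alpha_k}{1-\bar\alpha_k}=1-\E|\alpha_k|^2$. Therefore
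$$\E[p_ne^{-\mathrm i\eta}]=n\int\E e^{-\mathrm i(\Theta_n(u)-nu)}m(du)=n\prod_{k=1}^{n-1}\frac{\beta k}{\beta k+2}\ge cn^{1-2/\beta}.\qedhere$$
\end{proof}

\begin{proof}[Proof of (c)]
Let $\vartheta_k=\Theta_k(1/n)-\Theta_k(0)\ge0$. Then $\vartheta_k-k/n$ is a martingale started at $0$. The conditional variance of its $k$-th increment is
$$4\sum_{j\ge1}\E|\alpha_k|^{2j}\,\frac{1-\cos j\vartheta_k}{j^2}\le\frac{C\vartheta_k}k.$$
So $\E\vartheta_n^2\le C$. The number of points in $[0,1/n)$ is at most $1+\vartheta_n/2\pi$, and thus has bounded second moment.

Let $V(u)$ be the number of points in $[u,u+1/(\ell n))$. Splitting $[0,1/n)$ into $\ell$ arcs and using rotation invariance, we get $\E V(u)^2\le C/\ell$. For $1\le k\le\ell n$ we have $|\hat V(k)|\ge c|p_k|/(\ell n)$. Parseval's identity gives (c).
\end{proof}

\appendix
\section{Background}
\subsection{Le Cam theory of statistical experiments}
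Let $\mo=\{P_f\}$ and $\mathscr Q=\{Q_f\}$ be dominated experiments on standard Borel spaces, with the same parameter set. The deficiency of $\mo$ with respect to $\mathscr Q$ is $\inf_\Gamma\sup_f\|\Gamma P_f-Q_f\|_{TV}$, where $\Gamma$ runs over Markov kernels. The larger of the two deficiencies is the pseudo-distance $\Delta(\mo,\mathscr Q)$. It does not increase when the parameter set is restricted. For losses with values in $[0,1]$, it bounds the extra risk needed to imitate a procedure of one experiment in the other. The next three statements are standard \cite{lecam,St}.

\begin{property}
An experiment is at distance zero from its image under a sufficient statistic. For two experiments on the same sample space, $\Delta\le\sup_f\|P_f-Q_f\|_{TV}$.
\end{property}

\begin{fact}\label{fact:gauss}
Two standard Gaussian shifts on a Hilbert space, with means $\theta$ and $\theta'$, are at total variation distance at most $\|\theta-\theta'\|$.
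\end{fact}

\begin{fact}\label{fact:binary}
Let $\tau\ge0$. If $\{P_n,Q_n\}$ converges for $\Delta$ to $\{\No(0,1),\No(\tau,1)\}$, then under $P_n$ the variable $\ln(dQ_n/dP_n)$ converges in law to $\No(-\tau^2/2,\tau^2)$.
\end{fact}

\subsection{The circular $\beta$-ensemble and a martingale inequality}
\begin{fact}[{\cite[Ch.~VI, \S10]{Mac}}; see also \cite{JM}]\label{fact:jack}
Let $\alpha=2/\beta$. The Jack polynomials $\mathsf J_\lambda$, indexed by partitions, form a basis of the polynomials in $p_1,p_2,\dots$. If $p_k$ is given degree $k$, then $\mathsf J_\lambda$ is homogeneous of degree $|\lambda|$. They are orthogonal both under $P_1$ and for the Gaussian variables $\tilde p_k$ of Section \ref{sec:lemmas}. Moreover $\E_1|\mathsf J_\lambda(p)|^2=\mathcal K_\lambda\,\E|\mathsf J_\lambda(\tilde p)|^2$, where $\mathcal K_\lambda=0$ if $\lambda$ has more than $n$ parts, and otherwise
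$$\mathcal K_\lambda=\prod_{i=1}^n\prod_{j=1}^{\lambda_i}\Big(1+\frac{1-\alpha}{n-i+j\alpha}\Big).$$
\end{fact}

\begin{fact}[\cite{KN}, in the form of {\cite[\S2]{KS}}]\label{fact:kn}
Let $\alpha_1,\alpha_2,\dots$ be independent rotation invariant variables in the unit disc, with $\mathbb P(|\alpha_k|^2>t)=(1-t)^{\beta k/2}$ for $t\in[0,1]$. Let $\eta$ be uniform on $\T$ and independent of them. Define
$$B_1(z)=z,\qquad B_{k+1}(z)=z\,\frac{B_k(z)-\bar\alpha_k}{1-\alpha_kB_k(z)}.$$
Then, for each $n$, the $n$ solutions $u\in\T$ of $B_n(e^{\mathrm iu})=e^{\mathrm i\eta}$, in random order, have law $P_1$.
\end{fact}

\begin{fact}\label{fact:mart}
Let $p\in\{1,2\}$ and let $(d_k)$ be a finite adapted sequence in a Hilbert space. Write $\E^k$ for the expectation given the past before $d_k$. Suppose that $\E^k\exp(|d_k|^p/\rho_k^p)\le2$ and $|\E^kd_k|\le\rho_k'$, with deterministic $\rho_k,\rho_k'$. Then, for an absolute constant $C$,
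$$\E\exp\Big(\frac{|\sum d_k|^p}{(C\rho)^p}\Big)\le2,\qquad\rho=\Big(\sum\rho_k^2\Big)^{1/2}+\sum\rho_k'.$$
\end{fact}

This is a consequence of the inequality of Pinelis \cite[Theorem 3.1]{Pi} for $\bar d_k=d_k-\E^kd_k$:
$$\mathbb P\Big(\Big|\sum\bar d_k\Big|\ge t\Big)\le2e^{-\lambda t}\Big\|\prod_k\E^k\big(e^{\lambda|\bar d_k|}-\lambda|\bar d_k|\big)\Big\|_\infty.$$
Each factor is at most $e^{C\lambda^2\rho_k^2}$. This holds for all $\lambda>0$ if $p=2$, and for $\lambda\le c/\max\rho_k$ if $p=1$.

\begin{thebibliography}{99}
\bibitem{BCLZ} L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang, Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift, \emph{Ann. Statist.} 32 (2004).
\bibitem{BZ} L. D. Brown and C.-H. Zhang, Asymptotic nonequivalence of nonparametric experiments when the smoothness index is $1/2$, \emph{Ann. Statist.} 26 (1998).
\bibitem{C02} A. V. Carter, Deficiency distance between multinomial and multivariate normal experiments, \emph{Ann. Statist.} 30 (2002).
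\bibitem{CN} R. Chhaibi and J. Najnudel, On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$, $(\gamma\le1)$, preprint (2019).
\bibitem{Fo} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.
\bibitem{Go} S. M. Gorbunov, Gessel-type expansion for the circular $\beta$-ensemble and central limit theorem for the sine-$\beta$ process for $\beta\le2$, preprint (2025).
\bibitem{Hal} F. D. M. Haldane, Effective harmonic-fluid approach to low-energy properties of one-dimensional quantum fluids, \emph{Phys. Rev. Lett.} 47 (1981).
\bibitem{JM} T. Jiang and S. Matsumoto, Moments of traces of circular beta-ensembles, \emph{Ann. Probab.} 43 (2015).
\bibitem{J88} K. Johansson, On Szeg\H o's asymptotic formula for Toeplitz determinants and generalizations, \emph{Bull. Sci. Math.} 112 (1988).
\bibitem{J98} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998).
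\bibitem{JL} K. Johansson and G. Lambert, Multivariate normal approximation for traces of random unitary matrices, \emph{Ann. Probab.} 49 (2021).
\bibitem{KN} R. Killip and I. Nenciu, Matrix models for circular ensembles, \emph{Int. Math. Res. Not.} (2004).
\bibitem{KS} R. Killip and M. Stoiciu, Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles, \emph{Duke Math. J.} 146 (2009).
\bibitem{KM} Y.-H. Kim and E. Milman, A generalization of Caffarelli's contraction theorem via (reverse) heat flow, \emph{Math. Ann.} 354 (2012).
\bibitem{LLW} G. Lambert, M. Ledoux and C. Webb, Quantitative normal approximation of linear statistics of $\beta$-ensembles, \emph{Ann. Probab.} 47 (2019).
\bibitem{lecam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}, Springer, 1986.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, \emph{Geom. Funct. Anal.} 25 (2015).
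\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{M} E. Mariucci, Asymptotic equivalence for density estimation and Gaussian white noise: an extension, arXiv:1503.05019 (2015).
\bibitem{NS} S. Nag and D. Sullivan, Teichm\"uller theory and the universal period mapping via quantum calculus and the $H^{1/2}$ space on the circle, \emph{Osaka J. Math.} 32 (1995).
\bibitem{N96} M. Nussbaum, Asymptotic equivalence of density estimation and Gaussian white noise, \emph{Ann. Statist.} 24 (1996).
\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, \emph{Ann. Statist.} 41 (2013).
\bibitem{Pi} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, \emph{Ann. Probab.} 22 (1994).
\bibitem{RS} K. Ray and J. Schmidt-Hieber, The Le Cam distance between density estimation, Poisson processes and Gaussian white noise, \emph{Math. Stat. Learn.} 1 (2018).
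\bibitem{St} H. Strasser, \emph{Mathematical Theory of Statistics}, de Gruyter, 1985.
\bibitem{W16} C. Webb, Linear statistics of the circular $\beta$-ensemble, Stein's method, and circular Dyson Brownian motion, \emph{Electron. J. Probab.} 21 (2016).
\bibitem{Z} A. Zygmund, \emph{Trigonometric Series}, 2nd ed., Cambridge University Press, 1959.
\end{thebibliography}
\end{document}
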